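# Minimax estimation of integrated squared density derivatives when the error characteristic function has zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of $\int\{f_X^{(r)}\}^2$ from a contaminated sample. The error law is known. It is the sum of $m\ge1$ uniform variables of equal width and an ordinary smooth variable, possibly zero. Its characteristic function has zeros of multiplicity $m$, so the usual deconvolving kernel estimator is not defined. We determine the minimax mean squared error over large enough Sobolev balls of order $s>r$ with a bounded moment of order $p\ge0$, for all $s$, $p$ and $m$. The order is exact, except in two boundary cases where a logarithmic gap remains. The zeros have no effect on the rate if $p\ge 2m-1$, and they exclude root-$n$ estimation if $p<2m-2$. Our estimator, which is tuned using $s$ and $p$, exploits the nonnegativity of the density and is not quadratic. When $p<2m-1$ and $s$ satisfies an explicit inequality, every quadratic estimator loses a power of $n$.

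*Key words and phrases:* deconvolution, heavy tails, minimax rate, quadratic functional, uniform errors, zeros of the characteristic function.

## 1 Introduction

The quantities $\theta_r=\int\{f_X^{(r)}\}^2$ enter the optimal bandwidths of kernel estimators of a density $f_X$. For direct observations their estimation was studied by Hall and Marron (1987), Bickel and Ritov (1988) and Laurent (1996). Delaigle and Gijbels (2001) treated observations contaminated by an error $Z$. Their Theorem 1 gives the asymptotic mean squared error of a deconvolving kernel estimator. Butucea (2007) later found the minimax rate for $\theta_0$. If $f_X$ has Sobolev smoothness $s$ and the characteristic function $\varphi_Z$ decays like $|t|^{-\beta}$, the minimax mean squared error is of order $n^{-1}+n^{-8s/(4s+4\beta+1)}$. See Butucea and Meziani (2011), Schluttenhofer and Johannes (2020) and Neubert, Comte and Johannes (2024) for related models.

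These results for additive errors on the line assume that $\varphi_Z$ never vanishes, which already excludes a uniform error. The effect of zeros has been studied for estimation of the density itself. See Groeneboom and Jongbloed (2003), Hall and Meister (2007), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). That work shows that the tails of $f_X$ then matter. We know of no corresponding rate for $\theta_r$.

In this paper we allow errors that contain $m$ uniform components, and we assume that $X$ has a bounded moment of order $p\ge0$. With $\kappa=(2m-1-p)_+/(2p+1)$, we show that the minimax mean squared error over large enough Sobolev balls is of order

$$
n^{-1}+n^{-2(p+1)/(2m+p)}+n^{-4(s-r)/\nu},\qquad
\nu=2s+2\beta+2s\kappa+\max\Big\{\kappa,\ \frac12+\frac{\kappa}{4\beta}\Big\},
$$

up to a logarithmic factor in two boundary cases. For $p<2m-1$ we also identify a range of $s$ in which no quadratic estimator attains this order. We obtain orders and not constants, we take $s$ and $p$ as known, and we do not treat supersmooth errors.

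Several tools are borrowed. Inverting the error by a truncated series directed away from the origin is due, in this generality, to Belomestny and Goldenshluger (2021). Orthogonal series $U$-statistics were used by Laurent (1996), and medians of means go back to Nemirovski and Yudin (1983). Random signs in lower bounds appear in Bickel and Ritov (1988), and perturbations concentrated near the zeros in Hall and Meister (2007). Cai and Low (2005) showed that quadratic estimators can be suboptimal in the Gaussian sequence model. The new ingredients are a choice of truncation based on probabilities of coarser intervals, and a matching lower bound that uses spikes with unknown locations.

Section 2 defines the estimator. Section 3 states the results and Section 4 gives examples. All proofs are in the Appendix.

## 2 The estimator

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+Z$, where $X$ and $Z$ are independent, and we estimate $\theta_r$ for an integer $r\ge0$. Write $\varphi_g(t)=\int e^{itx}g(x)\,dx$ and $\langle x\rangle=1+|x|$. A *dyadic* number is an element of $\{1,2,4,\dots\}$.

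**Definition 1.** *Let $m\ge1$ be an integer and $\beta\ge m$. The error is of type $(m,\beta)$ if $Z=U_1+\dots+U_m+V$, where the terms are independent, the $U_i$ are uniform on $[0,1]$, and $\varphi_V$ is infinitely differentiable with*

$$
|\varphi_V(t)|\ge c\langle t\rangle^{m-\beta},\qquad |\varphi_V^{(k)}(t)|\le C_k\langle t\rangle^{m-\beta-k}\quad(k\ge0).
$$

For example, $V$ may be zero, Laplace or Gamma. Let $\mathcal F=\mathcal F(s,p,L)$ be the set of densities with

$$
\int(1+t^2)^s|\varphi_X(t)|^2dt\le L,\qquad \mathrm E\langle X\rangle^p\le L .
$$

For $p=0$ there is no condition on the tails. Put

$$
a=2p+1,\quad b=(2m-1-p)_+,\quad \kappa=\frac ba,\quad \gamma=\frac{2\beta}{4\beta-1},\quad \omega=\min\Big\{\frac12,\frac{p+1}{2m+p}\Big\},
$$

$$
\nu_0=2s+2\beta+\frac12+\kappa\Big(2s+\frac1{4\beta}\Big),\qquad \nu_1=2s+2\beta+\kappa(2s+1),\qquad \nu=\max(\nu_0,\nu_1).
$$

Note that $\nu_0\ge\nu_1$ if and only if $\kappa\le\gamma$. In the estimator and in all upper bounds we replace $p$ by $\min(p,2m-1)$. This enlarges $\mathcal F$ and leaves $\kappa$, $\nu$ and $\omega$ unchanged.

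Let $\psi$ be an orthonormal wavelet such that $\psi$ and its scaling function are supported in $[-A,A]$. We treat the scaling function as an additional level with $T=1$. Parseval's identity gives

$$
\theta_r=\sum_{T\text{ dyadic}}T^{2r}\sum_{k\in\mathbb Z}\alpha_{T,k}^2,\qquad \alpha_{T,k}=T^{1/2}\,\mathrm E\,\psi^{(r)}(TX-k).
$$

At level $T$, the index $k$ lies in *row* $\lfloor k/T\rfloor$ and *column* $k \bmod T$. For an integer $l\ge0$ let $k\oplus l=k+lT$ if $k\ge0$, and $k\oplus l=k-lT$ if $k<0$. Define $M_0$ as the identity and, for real $\ell\ge1$,

$$
(M_\ell x)_k=\ell^{-1}\sum_{\ell<l\le2\ell+m}x_{k\oplus l}.
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For a sufficiently smooth, compactly supported $w$ put

$$
w_V(x;T)=\frac1{2\pi}\int e^{-itx}\frac{(-itT)^m\varphi_w(t)}{\varphi_V(-Tt)}\,dt .
$$

For a *window* $\ell\ge1$ let $g_l=\binom{l+m-1}{m-1}\chi(l/\ell)$ and

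$$
G^{w,\ell}_{T,k}(y)=
\begin{cases}
\sum_{l\ge0}g_l\,w_V(Ty-k-(l+m)T;T),&k\ge0,\\
(-1)^m\sum_{l\ge0}g_l\,w_V(Ty-k+lT;T),&k<0 .
\end{cases}
$$

Set $G^{w,0}_{T,k}=0$. The variable $G^{w,\ell}_{T,k}(Y)$ estimates $\mathrm Ew(TX-k)$. A longer window reduces the bias and increases the variance.

With $n_0=\lfloor n/2\rfloor$ and $G_k=G^{\psi^{(r)},\ell_k}_{T,k}$, our estimator is

$$
\widehat\theta_r=\sum_{T\le n^{1/\nu}}T^{2r}Q_T,\qquad
Q_T=\frac{T}{n_0(n_0-1)}\sum_{i\ne i'\le n_0}\ \sum_kG_k(Y_i)G_k(Y_{i'}).\tag{2.1}
$$

The windows $\ell_k$ are computed from the other observations, which we split into $2q-1$ *pilot blocks* of equal size.

To define the windows, fix $T\le n^{1/\nu}$ and put

$$
\rho=(T^\nu/n)^{1/(2m+p)}\le1,\qquad W_*=T^{(2s+1)/a}.
$$

Let $W_1$ be the largest dyadic number not exceeding $W_*/\rho$, and let $d_W=(W_1/W)^a$. Let $W_0$ be the smallest dyadic number with $d_{W_0}\le T^{1-1/(4\beta)}$. For dyadic $W\in[W_0,W_1]$ put

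$$
\delta_W=(W_0/W)^\eta+(W/W_1)^\eta,\qquad t_W=\delta_WW^pW_1^{-a},\qquad S_W=Td_W^{1-2\gamma}\in[1,T].
$$

Here $\eta=\frac12\min(|\kappa-\gamma|,p)$ if $p>0$, and $\eta=\frac12|\kappa-\gamma|$ if $p=0$.

Let $W(k)$ be the largest dyadic number not exceeding $\langle\lfloor k/T\rfloor\rangle$, truncated to $[W_0,W_1]$. We consider pairs $(k,W)$ with $W$ dyadic and $W(k)\le W\le W_1$. Put $\ell_{k,W}=0$ if $W=W(k)$, and $\ell_{k,W}=W/2$ otherwise. A pair is *flagged* when the pilot blocks suggest that the window $\ell_{k,W}$ is too short.

Pairs with $W=W_0$ are always flagged. For $W>W_0$, fix a smooth compactly supported $K:\mathbb R\to[0,1]$ that equals 1 on $[-A-1,A+1]$. For dyadic $S\le S_W$ and dyadic $\ell\in[W,W_1]$, set

$$
k_S=\lfloor kS/T\rfloor,\qquad \lambda=\ell\,(S_\ell/S)^{1/(4m)} .
$$

On each pilot block compute the mean of $\big(M_{\ell_{k,W}}G^{K,\lambda}_{S,\cdot}(Y_i)\big)_{k_S}$, where $M$ acts at level $S$. Let $\widehat\mu_{S,\ell}$ be the median of these means. The pair is flagged if

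$$
\text{for every $S$ there is an $\ell$ such that }\ \widehat\mu_{S,\ell}\ge t_W+t_\ell .\tag{2.2}
$$

Finally, $\ell_k=\ell_{k,W}$ for the smallest $W$ such that $(k,W)$ is not flagged. If there is no such $W$, then $\ell_k=W_1$.

Rule (2.2) relies on nonnegativity. A large wavelet coefficient forces a large probability on every coarser interval around it, and those probabilities are easier to estimate.

## 3 Mean squared error and its optimality

We use the following conditions.

**Condition A.** The error is of type $(m,\beta)$.

**Condition B.** $s>r$, $p\ge0$, and $L$ is large enough for the standard normal density to satisfy both inequalities defining $\mathcal F$ strictly.

**Condition C.** The wavelet has more than $s+r+\beta+2$ continuous derivatives and vanishing moments. The integer $q$ is at least a constant that depends only on $(m,\beta,p)$, specified after Lemma A.4.

The symbols $\lesssim$ and $\asymp$ refer to large $n$. Their constants do not depend on $n$, on the levels and windows, or on $f_X\in\mathcal F$. The $L_j$ norm of a random variable is written $\|\cdot\|_j$.

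### 3.1 The minimax mean squared error

Let $\mathrm E_1$ and $\mathrm{var}_1$ be conditional on the pilot blocks, and let $\Delta=\sum_{W_0\le W\le W_1}\delta_W^{1/2}$. Then $\Delta\asymp1$ if $\kappa\ne\gamma$, and $1\le\Delta\lesssim\log(2T)$ in general. The first two results bound the bias and the variance at each level $T\le n^{1/\nu}$.

**Proposition 1.** *Under Conditions A to C,*

$$
\Big\|\mathrm E_1Q_T-\sum_k\alpha_{T,k}^2\Big\|_2\lesssim\Delta^2T^{-2s}(T^\nu/n)^\omega .
$$

**Proposition 2.** *Under Conditions A to C,*

$$
(\mathrm E\,\mathrm{var}_1Q_T)^{1/2}\lesssim\Delta T^{-2s}(T^\nu/n)^\omega .
$$

These lead to the upper bound in our main result.

**Theorem 1.** *Let $R_n=n^{-2\omega}+n^{-4(s-r)/\nu}$. Under Conditions A to C,*

$$
R_n\lesssim\inf_{\widetilde\theta}\sup_{f_X\in\mathcal F}\mathrm E(\widetilde\theta-\theta_r)^2\le\sup_{f_X\in\mathcal F}\mathrm E(\widehat\theta_r-\theta_r)^2\lesssim R_n\Lambda_n^*,
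$$

*where the infimum is over all estimators. Here $\Lambda_n^*=1$, except in two cases where $\Lambda_n^*=(\log n)^6$: when $2(s-r)=\omega\nu$, and when $\kappa=\gamma$ and $2(s-r)<\omega\nu$.*

**Remark 1.** The order $n^{-1}$ is attained if $p\ge2m-2$ and $4(s-r)>\nu$. It cannot be attained if $p<2m-2$ or $4(s-r)<\nu$.

**Remark 2.** If $p\ge2m-1$, then $R_n=n^{-1}+n^{-8(s-r)/(4s+4\beta+1)}$. For $r=0$ this is the rate of Butucea (2007) for errors without zeros. For a kernel of order $k$, the conditions of Delaigle and Gijbels (2001) imply Sobolev smoothness $s=r+k+1$. Their best mean squared error for ordinary smooth errors has exponent $(2k+1)/(2r+2\beta+k+1)$. For this $s$, our nonparametric exponent $8(k+1)/(4r+4k+4\beta+5)$ is strictly larger, in spite of the zeros.

### 3.2 Quadratic estimators

Call an estimator *quadratic* if it has the form $\{n(n-1)\}^{-1}\sum_{i\ne j}H_n(Y_i,Y_j)$ for a nonrandom symmetric $H_n$. Constants, linear terms and diagonal terms can be absorbed into $H_n$. The class therefore contains all deconvolving kernel estimators of $\theta_r$ with nonrandom tuning, however $1/\varphi_Z$ is regularized near its poles.

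**Theorem 2.** *Under Conditions A and B, every quadratic estimator satisfies*

$$
\sup_{f_X\in\mathcal F}\mathrm E(\widetilde\theta-\theta_r)^2\gtrsim n^{-4(s-r)/(\nu_1+1/2)} .
$$

*If $p<2m-1$ and $2(s-r)<\omega(\nu_1+\frac12)$, this exceeds the minimax risk by a power of $n$.*

## 4 Examples

For a uniform error, $m=\beta=1$, $\omega=1/2$ and $\kappa=(1-p)_+/(2p+1)$. There are three regimes.

| Moments | $\nu$ |
|---|---|
| $0\le p<1/7$ | $2s+2+\kappa(2s+1)$ |
| $1/7\le p<1$ | $2s+5/2+\kappa(2s+1/4)$ |
| $p\ge1$ | $2s+5/2$ |

Over a Sobolev ball with no tail condition, the minimax mean squared error is of exact order $n^{-4(s-r)/(4s+3)}$. No amount of smoothness then gives root-$n$ consistency, and quadratic estimators do no better than $n^{-4(s-r)/(4s+7/2)}$.

For a triangular error, $m=\beta=2$. With one bounded moment, $R_n=n^{-4/5}+n^{-6(s-r)/(5s+7)}$. For $\theta_0$, smoothness beyond $s=14/5$ therefore brings no further power of $n$.

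## A Appendix

### A.1 Preliminary results

In Lemmas A.1 to A.6 we assume $p\le2m-1$, so that $b=2m-1-p$. The function $w$ is $\psi^{(r)}$ or $K$. Sums over levels, and over the windows $W$ and $\ell$ of Section 2, are dyadic. The notation $i\equiv u$ means that $i$ lies in column $u$.

**Lemma A.1.** *Let $e_T(y)=\langle Ty\rangle^{-3/2}\langle y\rangle^{-p}$ and $\pi_i=\mathrm E\,e_T(Y-i/T)$. Then $|w_V(Ty;T)|\lesssim T^\beta e_T(y)$, and for every column $u$,*

$$
\sum_{i\equiv u}\langle i/T\rangle^p\pi_i\lesssim T^{-1}.\tag{A.1}
$$

*Proof.* The function $\Phi(t)=(-it)^m/\varphi_V(-t)$ satisfies $|\Phi^{(k)}(t)|\lesssim\langle t\rangle^{\beta-k}$, and

$$
w_V(Ty;T)=(2\pi T)^{-1}\int e^{-ity}\Phi(t)\varphi_w(t/T)\,dt .
$$

The function $\varphi_w$ and its derivatives are $O(\langle t\rangle^{-\beta-2})$. Split the integral smoothly into ranges $\langle t\rangle\asymp S$. Integration by parts bounds each part by a constant times

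$$
T^{-1}S^{1+\beta}\langle S/T\rangle^{-\beta-2}\langle\min(S,T)y\rangle^{-p-3/2}.
$$

The last factor is at most $\max(1,T/S)^{3/2}e_T(y)$. Summing over $S$ gives the first claim.

Since $f_Y(y)=\mathrm P(y-1<Y-U_1\le y)$, we have $\sup_y\sum_j\langle y+j\rangle^pf_Y(y+j)\lesssim1$. Using $\langle i/T\rangle\le\langle y\rangle\langle y-i/T\rangle$, the sum in (A.1) is thus $\lesssim\int\langle Ty\rangle^{-3/2}dy$. □

**Lemma A.2.** *If $x_k=\mathrm Ew(TX-k)$, then $|\mathrm EG^{w,\ell}_{T,k}(Y)-x_k|\lesssim(M_\ell|x|)_k$. For $\ell\ge1$, the sum of $M_\ell|x|$ over all indices is $\lesssim\ell^{-p}$, and its sum over any one row is $\lesssim\ell^{-p-1}$. The last two claims hold for any sequence with $\sum_k\langle k/T\rangle^p|x_k|\lesssim1$.*

*Proof.* Let $h(x)=w(Tx-k)$. Fourier inversion gives $\mathrm E\,w_V(T(x+V)-k;T)=h^{(m)}(x)$. Each average over a $U_i$ turns one derivative into a unit forward difference. Hence

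$$
\mathrm E\,w_V(TY-k;T)=\sum_{i=0}^m(-1)^{m-i}\binom mi x_{k-iT}.
$$

It follows that $\mathrm EG^{w,\ell}_{T,k}(Y)=\sum_{l\ge0}(\nabla^mg)_lx_{k\oplus l}$, where $\nabla$ is the backward difference and $g_l=0$ for $l<0$.

For $l\le\ell$ we have $(\nabla^mg)_l=1_{\{l=0\}}$. For $l\ge1-m$, the weight $g_l$ is a polynomial of degree $m-1$ times $\chi(l/\ell)$. So $(\nabla^mg)_l$ is $O(1/\ell)$ for $\ell<l\le2\ell+m$, and zero for larger $l$. The remaining claims follow from $\sum_k\langle k/T\rangle^p|x_k|\lesssim1$ and $|k\oplus l|/T\ge l$. □

Write $G^{w,\ell}_{T,k}(y)=\sum_ig_{k,i}w_V(Ty-i;T)$. Then $g_{k,i}=0$ unless $i=k\oplus l$ with $l\le2\ell+m$, and in that case $|g_{k,i}|\lesssim\langle l\rangle^{m-1}$. Put $v_k(0)=0$ and

$$
v_k(\ell)=T\sum_{0\le l\le2\ell+m}\langle l\rangle^{2m-2}\pi_{k\oplus l}.
$$

**Lemma A.3.** *For any nonrandom windows $\ell_k$ and coefficients $z_k$,*

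$$
\mathrm E\Big\{\sum_kz_kG^{w,\ell_k}_{T,k}(Y)\Big\}^2\lesssim T^{2\beta}\sum_i\pi_i\Big(\sum_kg_{k,i}z_k\Big)^2.\tag{A.2}
$$

*In particular $\mathrm E\{G^{w,\ell}_{T,k}(Y)\}^2\lesssim T^{2\beta-1}v_k(\ell)$. Moreover:*

1. *$v_k(\ell)\lesssim W^{b-1}+\ell^{b-1}$ if $\ell\ge W\ge1$ and $\langle k/T\rangle\gtrsim W$;*
2. *$v_k(\ell)-v_k(\ell/2)\lesssim\ell^{b-1}$ if $\ell\ge2$;*
3. *$\sum_{k\equiv u}v_k(\ell)\lesssim\ell^b$ if $\ell\ge1$.*

*Proof.* Inequality (A.2) follows from Lemma A.1, the Cauchy–Schwarz inequality and $\sum_ie_T(y-i/T)\lesssim1$. Claims 1 and 2 follow from (A.1), because $\langle l\rangle^{2m-2}\langle(k\oplus l)/T\rangle^{-p}$ is $\lesssim(W+l)^{b-1}$ in the first case and $\lesssim\ell^{b-1}$ in the second. In claim 3, the total weight of $T\pi_i$ is $\lesssim\min(\ell,\langle i/T\rangle)^{2m-1}\le\ell^b\langle i/T\rangle^p$. □

The claim 3 shows in particular that the series in (2.1) converge in $L_2$, since $\ell_k\le W_1$.

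Now fix a level $T\le n^{1/\nu}$. The definitions give

$$
TW_1^{-a}\asymp T^{-2s}\rho^a,\qquad d_{W_0}^\gamma\asymp T^{1/2}.
$$

Put $x_W=n^{-1}T^{2\beta-1}W_1^aW^bd_W^\gamma$. Since $a+b=2m+p$, we have $x_W\le T^{\nu_1-\nu}d_W^{\gamma-\kappa}$. For $\kappa\le\gamma$ this bound is at most 1 at $W=W_0$. For $\kappa\ge\gamma$ it is at most 1 at $W=W_1$. By the choice of $\eta$,

$$
x_W\le\delta_W^2,\qquad n^{-1}S_W^{2\beta-1}W^{b-1}=x_W(W^pW_1^{-a})^2\le t_W^2.\tag{A.3}
$$

For a pair $(k,W)$ with $W>W_0$, let $c^S_i=\mathrm EK(SX-i)$ and

$$
\mu_S=(M_{\ell_{k,W}}c^S)_{k_S},\qquad B_{S,\ell}=C\,(M_{\ell_{k,W}}M_\lambda c^S)_{k_S}.
$$

By Lemma A.2, for a suitable constant $C$, the block means defining $\widehat\mu_{S,\ell}$ have expectation within $B_{S,\ell}$ of $\mu_S$. The sum of $B_{S,\ell}$ over the indices $k_S$ of one row is $\lesssim\lambda^{-p-1}$.

**Lemma A.4.** *There is an $\varepsilon>0$, depending only on $(m,\beta,p)$, such that these block means have standard deviation*

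$$
\lesssim\sigma_{S,\ell}:=(t_W+t_\ell)(S/S_W)^{1/4}(W/\ell)^\varepsilon .
$$

*Their median differs from their expectation by at least $x$ with probability $\lesssim(\sigma_{S,\ell}/x)^{2q}$.*

*Proof.* Every index $i$ in the average $M_{\ell_{k,W}}$ has $\langle i/S\rangle\gtrsim W$. By Lemma A.3 the variance is

$$
\lesssim n^{-1}S^{2\beta-1}(W^{b-1}+\lambda^{b-1}).\tag{A.4}
$$

If $b\ge1$, the second term dominates. Since $2\beta-1-(b-1)/(4m)\ge1/2$, (A.3) bounds it by $t_\ell^2(S/S_\ell)^{1/2}$. Also $S_W/S_\ell=(W/\ell)^{a/(4\beta-1)}$.

If $b<1$, the first term dominates, and it is at most $t_W^2S/S_W$. In this case $p>0$ and $t_W\le t_\ell(W/\ell)^{p/2}$.

Thus (A.4) is $\lesssim\sigma_{S,\ell}^2$ in both cases. For the median to deviate, $q$ independent blocks must deviate. Chebyshev's inequality completes the proof. □

In Condition C we require $q\ge\max\{8,\,2(p+\eta)/\varepsilon\}$.

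**Lemma A.5.** *For $W>W_0$, the number $N_W$ of flagged pairs $(k,W)$ satisfies $\|N_W\|_2\lesssim Wd_W^{2\gamma}/\delta_W$.*

*Proof.* Call the index $k_S$ *heavy* if $\mu_S+\sum_\ell B_{S,\ell}\ge t_W/2$. This quantity depends on $k$ only through $k_S$. We claim that its sum over the indices $k_S$ is $\lesssim W^{-p}$.

For the terms $\mu_S$ this follows from the moment condition and Lemma A.2. For the terms $B_{S,\ell}$, each row contributes $\lesssim W^{-p-1}$, and fewer than $4W$ rows $j$ have $\langle j\rangle<2W$. Other rows occur only when $W=W_1$. There is then a single $\ell$, and their total is $\lesssim W^{-p}$ by Lemma A.2.

So each level $S$ has $\lesssim n_W$ heavy indices, where

$$
n_W=W^{-p}/t_W=Wd_W/\delta_W\gtrsim W .
$$

If $k_S$ is not heavy, flagging requires a deviation of at least $(t_W+t_\ell)/2$ for some $\ell$. By Lemma A.4, the indicator of flagging then has $L_2$ norm $\lesssim(S/S_W)^2$.

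Classify $k$ by the smallest $S\le S_W$ for which $k_S$ is not heavy, and use Minkowski's inequality.

* If there is no such $S$, there are $\lesssim n_WT/S_W$ such indices $k$.
* If $S\ge2$, then $k_{S/2}$ is heavy, so there are $\lesssim n_WT/S$ such $k$. The same count holds for $S=1$ in the rows with $\langle j\rangle<2W$. These classes contribute $\lesssim\sum_Sn_W(T/S)(S/S_W)^2\lesssim n_WT/S_W$.
* There remain $S=1$ and the rows with $\langle j\rangle\ge2W$. Here $W=\ell=W_1$, $S_W=T$ and $\lambda=WT^{1/(4m)}$. Let $s_j^2$ be the variance of a block mean in row $j$. Lemma A.4 gives $s_j^2\lesssim t_W^2T^{-1/2}$. Lemma A.3(3) and the bound on (A.4) give $\sum_js_j^2\lesssim\lambda^b/n\lesssim\lambda t_W^2T^{-1/2}$. The contribution is $\lesssim T\sum_j(s_j/t_W)^q\lesssim\lambda T^{1-q/4}\le W$.

The lemma follows because $T/S_W=d_W^{2\gamma-1}$. □

Let $c_k=\mathrm P(|TX-k|\le A)$. Then $\sum_k\langle k/T\rangle^pc_k\lesssim1$.

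**Lemma A.6.** *There are nonrandom numbers $z_{k,W}\ge0$, $W_0\le W\le W_1$, such that*

$$
\|(M_{\ell_k}c)_k\|_4\lesssim\sum_Wz_{k,W},\qquad z_{k,W}\lesssim t_W,\qquad\sum_kz_{k,W}\lesssim W^{-p}.
$$

*In each row $j$ with $\langle j\rangle<W$, the sum of the $z_{k,W}$ is $\lesssim W^{-p-1}$.*

*Proof.* For a pair with $W>W_0$ put $u=u_{k,W}=(M_{\ell_{k,W}}c)_k$. If $|Tx-k|\le A$, then $K(Sx-k_S)=1$, and each $x$ satisfies this for at most $2A+1$ indices $k$. Hence

$$
u_{k,W}\le\mu_S,\qquad\sum_{k':\,k'_S=k_S}u_{k',W}\lesssim\mu_S.\tag{A.5}
$$

Fix a large $C_0\ge8$. If $u>C_0t_W$, let $\ell$ be the smallest dyadic number in $[W,W_1]$ such that $\ell=W_1$ or $u\le C_0t_{2\ell}$. Then $u>C_0t_\ell$. Call the pair *hidden at $\ell$* if $B_{S,\ell}>\mu_S/4$ for some $S\le S_W$.

Suppose that the pair is not hidden. We claim that

$$
\|u\,1_{\{\text{not flagged}\}}\|_4\lesssim\min(u,t_W).\tag{A.6}
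$$

This is clear if $u\le C_0t_W$. Otherwise $t_W+t_\ell\le u/4$, while the block means have expectation at least $3u/4$ for every $S$. Failure to flag then requires a deviation of at least $u/2$ for some $S$. By Lemma A.4, the left side of (A.6) is

$$
\lesssim u\sum_S(\sigma_{S,\ell}/u)^{q/2}\lesssim(t_W+t_\ell)(W/\ell)^{\varepsilon q/2}\lesssim t_W,
$$

because $t_\ell\le t_W(\ell/W)^{p+\eta}$.

Now consider hidden pairs. Since $B_{S,W_1}\lesssim W_1^{-p-1}\le t_{W_1}$, no pair is hidden at $W_1$ when $C_0$ is large. A pair hidden at $\ell$ therefore has $u\lesssim t_\ell$ and lies in a row with $\langle j\rangle<2\ell$. By (A.5), the sum of $u_{k,W}$ over all pairs of one row that are hidden at $\ell$ is

$$
\lesssim\sum_{W\le\ell}\ \sum_{S\le S_W}\lambda^{-p-1}\lesssim\ell^{-p-1}\sum_{W\le\ell}(S_W/S_\ell)^{1/(4m)}\lesssim\ell^{-p-1}.\tag{A.7}
$$

Define

$$
z_{k,\ell}=\min(u_{k,\ell},t_\ell)+\max\{u_{k,W}:(k,W)\text{ hidden at }\ell\}+1_{\{\ell=W_1\}}(M_{W_1}c)_k,
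$$

where undefined terms are zero. The quantity $(M_{\ell_k}c)_k$ equals either $u_{k,W}$ for an unflagged pair, or $(M_{W_1}c)_k$. So (A.6) gives the first assertion. The others follow from Lemma A.2, the moment condition and (A.7). □

The last lemma serves the lower bounds, and holds for every $p\ge0$. For real $W\ge1$ put

$$
\mathcal Cg=\sum_{j\in\mathbb Z}\chi(|j|/W)\,g(\cdot-j),\qquad\varpi(y)=W^{-p-1}\langle y/W\rangle^{-p-2}.
$$

Let $\operatorname{dist}(y)$ be the distance from $y$ to $\mathbb Z$, and write $\zeta_S(x)=S\zeta(Sx)$.

**Lemma A.7.** *Let $\zeta$ range over a bounded set of $C^\infty$ functions supported in $[-1,1]$ whose moments of order $0,\dots,N$ vanish, with $N$ sufficiently large. For $S\ge1$ and $\xi\in[0,1]$,*

$$
|\{\mathcal C\zeta_S(\cdot-\xi)\}*f_Z(y)|\lesssim W^{p+1-m}S^{1-\beta}\langle S\operatorname{dist}(y-\xi)\rangle^{-2}\varpi(y).
$$

*Proof.* Let $\Psi$ have Fourier transform $\varphi_\zeta(t/S)\varphi_V(t)(-it)^{-m}$. The $k$th derivative of $\varphi_V(t)(-it)^{-m}$ is $O(|t|^{-\beta-k})$, and $\varphi_\zeta$ has a zero of order $N+1$ at the origin. Integration by parts gives $|\Psi(y)|\lesssim S^{1-\beta}\langle Sy\rangle^{-p-6}$.

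The convolution equals $\sum_j\nabla^m\{\chi(|j|/W)\}\Psi(y-\xi-j)$. Its coefficients are $O(W^{-m})$, and they vanish unless $|j|\lesssim W$. Summing over $j$ gives the claim. □

### A.2 Proofs of the main results

Write $\alpha_k=\alpha_{T,k}$. We use

$$
|\alpha_k|\lesssim T^{1/2}c_k,\qquad\sum_k\alpha_k^2\lesssim T^{-2s}.\tag{A.8}
$$

The second bound is the standard decay of the wavelet coefficients of $f_X^{(r)}$, which has Sobolev smoothness $s-r$ (Meyer, 1992).

**Proof of Proposition 1.** Let $\bar\alpha_k=T^{1/2}\mathrm E_1G_k(Y_1)$, so that $\mathrm E_1Q_T=\sum_k\bar\alpha_k^2$. By Lemmas A.2 and A.6, $\|\bar\alpha_k-\alpha_k\|_4\lesssim T^{1/2}\sum_Wz_{k,W}$. The norm to be bounded is therefore

$$
\lesssim T\sum_k\Big(\sum_Wz_{k,W}\Big)^2+T^{1/2}\sum_W\sum_k|\alpha_k|z_{k,W}.
$$

Since $\sum_kz_{k,W}^2\lesssim t_WW^{-p}=\delta_WW_1^{-a}$, the first term is $\lesssim\Delta^2TW_1^{-a}\asymp\Delta^2T^{-2s}\rho^a$.

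In the second term, fix $W$ and split the rows. By (A.8) and the moment condition, the rows with $\langle j\rangle\ge\rho W$ contribute

$$
\lesssim Tt_W(\rho W)^{-p}\asymp\delta_WT^{-2s}\rho^{p+1}.
$$

There are at most $2\rho W$ other rows. By the Cauchy–Schwarz inequality and the row bound of Lemma A.6, they contribute

$$
\lesssim T^{-s}\big(T\rho W\,t_WW^{-p-1}\big)^{1/2}\asymp\delta_W^{1/2}T^{-2s}\rho^{p+1}.
$$

Sum over $W$ and use $\rho^a\le\rho^{p+1}\le(T^\nu/n)^\omega$. □

**Proof of Proposition 2.** Hoeffding's decomposition gives

$$
\mathrm{var}_1Q_T\lesssim n^{-1}\mathrm E_1F^2(Y_1)+n^{-2}\|\Gamma\|_{HS}^2 .
$$

Here $F=T^{1/2}\sum_k\bar\alpha_kG_k$, $\Gamma_{kk'}=T\,\mathrm E_1G_k(Y_1)G_{k'}(Y_1)$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

*(i) The linear term.* If $0<\ell_k<W_1$, then $\langle k/T\rangle\lesssim\ell_k$. Lemma A.2 therefore gives, for any outcome of the pilot blocks,

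$$
|\bar\alpha_k|\lesssim|\alpha_k|+\sum_{l\ge0}\frac{|\alpha_{k\oplus l}|}{\langle(k\oplus l)/T\rangle}+(M_{W_1}|\alpha|)_k .
$$

Each of these operations is bounded on square summable sequences, the middle one by Hardy's inequality. Each is also bounded for the norm $\sum_k\langle k/T\rangle^p|x_k|$. Hence

$$
\sum_k\bar\alpha_k^2\lesssim T^{-2s},\qquad\sum_k\langle k/T\rangle^p|\bar\alpha_k|\lesssim T^{1/2}.
$$

Put

$$
E_u=\sum_{k\equiv u}\bar\alpha_k^2+W_*^{-1}\Big(\sum_{k\equiv u,\ \langle k/T\rangle>W_*}|\bar\alpha_k|\Big)^2 .
$$

Then $\sum_uE_u\lesssim T^{-2s}+TW_*^{-a}=2T^{-2s}$. For $i\equiv u$ and $x=\langle i/T\rangle$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_kg_{k,i}\bar\alpha_k\Big)^2\lesssim\min(x,W_1)^{2m-2}\min(x,W_*)E_u\le x^pW_*^b\rho^{-(b-1)_+}E_u .
$$

For the last step, use $W_1\le W_*/\rho$ if $b\ge1$, and $\min(x,W_*)\le x^{1-b}W_*^b$ if $b\le1$. Now (A.1) and (A.2) yield

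$$
n^{-1}\mathrm E_1F^2\lesssim n^{-1}T^{\nu_1-4s}\rho^{-(b-1)_+}\le T^{-4s}\rho^{2m+p-(b-1)_+}=T^{-4s}(T^\nu/n)^{2\omega}.
$$

*(ii) The degenerate term.* By (A.2), $\Gamma$ is bounded, as a quadratic form, by a constant times the matrix $T^{2\beta+1}\sum_i\pi_ig_{k,i}g_{k',i}$. This matrix is block diagonal, with one block per column. On positive semidefinite matrices the Hilbert–Schmidt norm is monotone and is at most the trace. Thus

$$
\|\Gamma\|_{HS}\lesssim T^{2\beta}\Big[\sum_u\Big\{\sum_{k\equiv u}v_k(\ell_k)\Big\}^2\Big]^{1/2}.
$$

Let $N_{W,u}$ count the flagged pairs $(k,W)$ in column $u$. Telescoping $v_k(\ell_k)$ over the flagged values of $W$ and applying Lemma A.3,

$$
\sum_{k\equiv u}v_k(\ell_k)\lesssim W_0^b+\sum_{W>W_0}W^{b-1}N_{W,u}.
$$

For $W<W_1$ we have $\sum_uN_{W,u}^2\le4WN_W$. For $W=W_1$ we have $\sum_uN_{W,u}^2\le N_W^2$. In both cases Lemma A.5 gives $\mathrm E\sum_uN_{W,u}^2\lesssim W^2d_W^{2\gamma}/\delta_W$. Since $T^{1/2}\asymp d_{W_0}^\gamma$, (A.3) yields

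$$
n^{-1}(\mathrm E\|\Gamma\|_{HS}^2)^{1/2}\lesssim TW_1^{-a}\sum_Wx_W\delta_W^{-1/2}\lesssim\Delta T^{-2s}\rho^a .\qquad\square
$$

**Proof of Theorem 1, upper bound.** By (A.8), the levels $T>n^{1/\nu}$ contribute $\lesssim n^{-2(s-r)/\nu}$ to $\theta_r$. Propositions 1 and 2 then give

$$
\|\widehat\theta_r-\theta_r\|_2\lesssim n^{-2(s-r)/\nu}+n^{-\omega}\sum_{T\le n^{1/\nu}}\Delta^2T^{\omega\nu-2(s-r)} .
$$

If $2(s-r)>\omega\nu$, the sum is bounded. If $2(s-r)<\omega\nu$ and $\kappa\ne\gamma$, it is of the order of its last term. In the two remaining cases we lose at most a factor $(\log n)^3$. □

**Proof of Theorem 1, lower bound.** We use the standard reductions to two points and to two priors (Tsybakov, 2009, Chapter 2). It suffices to find two densities, or two priors, that induce laws of the data at small total variation distance and that separate $\theta_r$, with high probability, by the claimed amount.

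Let $f_N$ be the standard normal density. Let $\Upsilon>0$ be smooth, equal to 1 on $[-4,4]$, and proportional to $|x|^{-p-2}$ for large $|x|$. Put

$$
f_*=(1-\epsilon_W)f_N+c_0W^{-p-1}\Upsilon(\cdot/W),
$$

with $\epsilon_W$ chosen so that $f_*$ integrates to 1. For small $c_0$, this density satisfies the inequalities defining $\mathcal F$ with a margin, uniformly in $W\ge1$. Also $f_**f_Z\gtrsim\varpi$.

Take $N$ large, and fix three $C^\infty$ functions supported in $[-1/8,1/8]$:

* an even density $\Omega$;
* an even kernel $J$ with integral 1 and vanishing moments of order $1,\dots,N$;
* an odd function $\zeta\ne0$ with $|\zeta|\le\Omega$ and vanishing moments of order $0,\dots,N$.

Below, $c_1$ is a sufficiently small constant.

*Step 1: the term $n^{-2\omega}$.* Let $f_\pm=f_*\pm\tau\,\mathcal C\zeta(\cdot-\xi)$ with $\tau\le c_1W^{-p-1}$. These densities belong to $\mathcal F$ and are at least $f_*/2$. By Lemma A.7, $n$ times the $\chi^2$ divergence between the two laws of $Y$ is $\lesssim n\tau^2W^{p+2-2m}$.

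The second part of $f_*$ is constant on the support of the perturbation. Hence

$$
\theta_r(f_+)-\theta_r(f_-)=4\tau(1-\epsilon_W)\int f_N^{(r)}\{\mathcal C\zeta(\cdot-\xi)\}^{(r)} .
$$

As $W\to\infty$ the integral tends to a periodic function of $\xi$. This function is not identically zero, because $\sum_j\zeta(\cdot-j)$ is not constant and $\varphi_{f_N}$ has no zeros. For a suitable $\xi$ and large $W$, the difference is therefore of order $\tau$.

Taking $W$ fixed and $\tau\asymp n^{-1/2}$ gives the bound $n^{-1}$. Taking $W=n^{1/(2m+p)}$ and $\tau=c_1W^{-p-1}$ gives the bound $n^{-2(p+1)/(2m+p)}$.

*Step 2: a family of spiked densities.* Let $D$ and $T$ be dyadic with $R=T/D\ge4$. Take $W=(T^{2s+1}/D)^{1/a}$ if $\kappa>0$, and $W=1$ if $\kappa=0$. Put

$$
\tau=c_1(DWT^{2s+1})^{-1/2},\qquad F_0=\Omega_T-\Omega_T*J_D,\qquad F_1=\zeta_T .
$$

For $d=0,\dots,D-1$, let $\Xi_d$ be the set of the $R/2$ multiples of $1/T$ in $[(d+\frac14)/D,(d+\frac34)/D)$. For any set of *active* indices $d$, any $\xi_d\in\Xi_d$ and any $\epsilon_d\in\{-1,0,1\}$, define

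$$
f=f_*+\tau\sum_{d\text{ active}}\mathcal C(F_0+\epsilon_dF_1)(\cdot-\xi_d).\tag{A.9}
$$

The summands have disjoint supports and integral zero. Since $F_0+\epsilon F_1\ge-CD$ and $\tau DW^{p+1}\le c_1$, we have $f\ge f_*/2$, and the $p$th moment changes by $O(c_1)$. The squared Sobolev norm of the perturbation is $\lesssim\tau^2DWT^{2s+1}=c_1^2$, by interpolation between integer orders. So $f\in\mathcal F$.

Let $g_\xi=\tau\{\mathcal CF_0(\cdot-\xi)\}*f_Z$ and $h_\xi=\tau\{\mathcal CF_1(\cdot-\xi)\}*f_Z$. Put

$$
\varpi_d(y)=c_2\varpi(y)\langle D\operatorname{dist}(y-d/D)\rangle^{-2},
$$

with $c_2$ so small that $\sum_d\varpi_d\le f_**f_Z$. Further put

$$
(g,g')_d=2n\int\frac{gg'}{\varpi_d},\qquad\Lambda_S=n\tau^2W^{p+2-2m}S^{1-2\beta}.
$$

In the decomposition

$$
F_0=(\Omega_T-\Omega_T*J_T)+\sum_{D<S\le T}\Omega_T*(J_S-J_{S/2}),\tag{A.10}
$$

each term has the form required in Lemma A.7, at a scale between $D$ and $T$. Summing the resulting bounds gives, for $\xi\in\Xi_d$,

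$$
|g_\xi|+|h_\xi|\lesssim D^{-1}\log(2T)\,\varpi_d,\qquad(g_\xi,g_\xi)_d\lesssim\Lambda_D.\tag{A.11}
$$

Lemma A.7 also gives $\sum_{\xi\in\Xi_d}|h_\xi|\lesssim\tau W^{p+1-m}T^{1-\beta}\varpi_d$ and $\int|h_\xi|\lesssim\tau W^{1-m}T^{-\beta}$. By the Cauchy–Schwarz inequality,

$$
\text{the Gram matrix }\{(h_\xi,h_{\xi'})_d\}_{\xi,\xi'\in\Xi_d}\text{ has operator norm}\lesssim\Lambda_T.\tag{A.12}
$$

*Step 3: the exponent $\nu_1$.* Take $D=1$, with one active spike at $\xi$. Call the three densities $f_{\xi,\epsilon}$. Then $\Lambda_T=c_1^2nT^{-\nu_1}$ and

$$
\theta_r(f_{\xi,1})+\theta_r(f_{\xi,-1})-2\theta_r(f_{\xi,0})=2\Theta,\qquad
\Theta=\tau^2\int\{(\mathcal CF_1)^{(r)}\}^2\asymp c_1^2T^{-2(s-r)}.\tag{A.13}
$$

So one of $f_{\xi,\pm1}$ differs from $f_{\xi,0}$ by at least $\Theta$ in $\theta_r$. For both, $n$ times the $\chi^2$ divergence from $f_{\xi,0}*f_Z$ is $\lesssim\Lambda_T$. The choice $T\asymp n^{1/\nu_1}$ gives the bound $n^{-4(s-r)/\nu_1}$.

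*Step 4: the exponent $\nu_0$.* Take $T\asymp n^{1/\nu_0}$ and $D\asymp T^{1-1/(4\beta)}$. Then

$$
\Lambda_D\asymp c_1^2,\qquad\Lambda_T=\Lambda_DR^{1-2\beta},\qquad R^{4\beta-1}\asymp D .
$$

We define two priors on (A.9), both independent across $d$. Under each, $d$ is active with probability $1/2$, and $\xi_d$ is uniform on $\Xi_d$. Under the first, $\epsilon_d=0$. Under the second, $\epsilon_d$ is a symmetric random sign.

We may replace the sample by a Poisson process with intensity $2nf_Y$, since this contains at least $n$ points with probability tending to one. The process is a superposition of independent processes. One has intensity $2n(f_**f_Z-\sum_d\varpi_d)$ and does not depend on the parameters. The $d$th has intensity $2n\varpi_d$ if $d$ is inactive, and $2n(\varpi_d+g_{\xi_d}+\epsilon_dh_{\xi_d})$ if $d$ is active. These intensities are positive for large $n$, by (A.11). Revealing the components can only increase the total variation distance, and it turns both mixtures into product measures.

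Fix $d$. Let $L_0$ and $L_1$ be the likelihood ratios of the two mixtures for component $d$, relative to the inactive law. Since $L_0\ge1/2$, their $\chi^2$ divergence is at most $2\mathrm E(L_1-L_0)^2$, with expectation under the inactive law. Under that law, the product of the likelihood ratios for perturbations $g$ and $g'$ has expectation $\exp\{(g,g')_d\}$.

Put $x=(h_\xi,g_{\xi'})_d$, $y=(g_\xi,h_{\xi'})_d$ and $z=(h_\xi,h_{\xi'})_d$. Averaging over the signs shows that $4\mathrm E(L_1-L_0)^2$ is the average, over $\xi,\xi'\in\Xi_d$, of

$$
e^{(g_\xi,g_{\xi'})_d}\big\{(\cosh x-1)(\cosh y-1)+\cosh x\cosh y\,(\cosh z-1)+\sinh x\sinh y\sinh z\big\}.
$$

All the inner products are bounded, so this expression is $\lesssim x^2y^2+z^2$. By (A.11) and (A.12),

$$
x^2\lesssim\Lambda_T,\qquad\sum_{\xi'}y^2\lesssim\Lambda_T,\qquad\sum_{\xi'}z^2\lesssim\Lambda_T^2 .
$$

The divergence for one component is thus $\lesssim\Lambda_T^2/R\asymp c_1^4/D$. For the product it is at most $\exp(Cc_1^4)-1$, which is small.

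It remains to separate the functional. The functions $F_0^{(r)}$ and $F_1^{(r)}$ are orthogonal, because $F_0$ is even and $F_1$ is odd. The cross term between $f_*$ and the perturbation involves only $f_N$. By (A.10) and Taylor's formula it is $O(\tau D^{1-N})$, which is $o(T^{-2s})$ for large $N$. If $N_a$ denotes the number of active indices, then

$$
\theta_r(f)=\theta_r(f_*)+N_a\tau^2\sum_j\chi^2(|j|/W)\Big\{\int(F_0^{(r)})^2+\iota\int(F_1^{(r)})^2\Big\}+o(T^{-2s}),
$$

where $\iota=0$ under the first prior and $\iota=1$ under the second.

We have $N_a=D/2+O_P(D^{1/2})$ and $\int(F_0^{(r)})^2\lesssim\int(F_1^{(r)})^2\asymp T^{2r+1}$. So, with probability tending to one, the priors separate $\theta_r$ by a constant times $\tau^2DWT^{2r+1}=c_1^2T^{-2(s-r)}$. This gives the bound $n^{-4(s-r)/\nu_0}$, and the proof is complete. □

**Proof of Theorem 2.** Use Step 3 with $T\asymp n^{1/(\nu_1+1/2)}$, so that $\Lambda_T\asymp T^{1/2}$. Let $\mathcal R$ be the maximal mean squared error of the quadratic estimator. We may assume $\mathcal R^{1/2}\le\Theta/4$, since otherwise there is nothing to prove.

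Let $f_{Y*}=f_**f_Z$, and let $H^\circ$ be the degenerate part of $H_n$ under $f_{Y*}$. Hoeffding's decomposition gives

$$
\iint(H^\circ)^2\,f_{Y*}\otimes f_{Y*}\lesssim n^2\mathcal R .
$$

Since $\int h_\xi=0$, the second difference in $\epsilon$ of the mean of the estimator under $f_{\xi,\epsilon}$ equals $2\iint H^\circ\,h_\xi\otimes h_\xi$. Every bias is at most $\mathcal R^{1/2}$. Comparison with (A.13) gives $\iint H^\circ\,h_\xi\otimes h_\xi\ge\Theta/2$ for each of the $T/2$ points $\xi\in\Xi_0$.

Sum over $\xi$, and apply the Cauchy–Schwarz inequality and (A.12):

$$
T^2\Theta^2\lesssim n^2\mathcal R\sum_{\xi,\xi'}\Big(\int\frac{h_\xi h_{\xi'}}{f_{Y*}}\Big)^2\lesssim\mathcal R\,T\Lambda_T^2\asymp\mathcal R\,T^2 .
$$

Hence $\mathcal R\gtrsim\Theta^2\asymp n^{-4(s-r)/(\nu_1+1/2)}$. The last assertion follows from Theorem 1, because $\nu_1+\frac12>\nu$ when $\kappa>0$. □
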